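# A log log n Law for Pathlet Representations of Shortest Paths in Randomly Perturbed Planar Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Pathlet learning writes each trajectory as a concatenation of a few subpaths from a small dictionary. Approximation guarantees compare a learned dictionary with the optimum, but do not explain why the optimum should be small. We answer this question for shortest paths in planar networks of bounded degree whose travel times are independent, lie in $[1,\Phi]$, and have densities at most 1. For fixed $\Phi$, every such network on $n$ vertices has a dictionary of expected size $O(n)$, computable in polynomial time, that reconstructs every shortest path exactly from $O(\log\log n)$ pathlets. Some such networks require $\Omega(\log\log n)$ pathlets on average, even from a dictionary of size $n2^{(\log n)^{0.9}}$. Without randomness, a dictionary of linear size can require $n^{\Omega(1)}$ pathlets. For general $\Phi$, the worst-case optimum of dictionary size per vertex plus average representation cost is $\Theta(\log\log n+\log\min(\Phi,n))$. The main tool is a coalescence bound for shortest paths that needs neither a lattice nor identically distributed travel times.

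## 1 Introduction

Chen et al. [1] proposed to describe trajectories on a road network by a dictionary of shared subpaths, called pathlets. Tang, Peng and Li [2] developed this into a sparse, interpretable representation, learned by randomized rounding over a hierarchy of map regions. On taxi data they need about two to six pathlets per trajectory, which they attribute to the regularity of travel. Their probabilistic bound is relative to a fractional optimum. It leaves open the premise of the method: why does a small dictionary with short representations exist, and how does the representation cost grow with the map?

When trajectories are unique shortest paths, a pathlet dictionary is the same as an exact hopset. On general weighted graphs, Bodwin and Hoppenworth [3] showed that linear size can force $\tilde\Omega(\sqrt n)$ pieces. On planar graphs, the separator construction of Cohen [4] gives size $O(n\log n)$ and $O(\log n)$ pieces. Shorter representations are known under low highway dimension or skeleton dimension [5, 6]. Those hypotheses assume that shortest paths already concentrate on few roads.

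We derive the concentration instead, using smoothed analysis [7, 8]. An adversary chooses a planar map of bounded degree and nominal travel times in a bounded range. Each time is then perturbed independently. We show that, after the perturbation, $O(n)$ pathlets in expectation reconstruct all shortest paths with $O(\log\log n)$ pieces each. No regularity of demand is needed. We also prove that the order $\log\log n$ is optimal, and we determine the dependence on the amount of noise. To our knowledge, no sublogarithmic bound at near-linear size was known for this class of networks.

The underlying phenomenon is that nearby shortest paths merge. Dembin, Elboim and Peled [9] proved quantitative coalescence on $\mathbb Z^2$ with identically distributed weights, using translation invariance and an assumption on the limit shape. Neither is available on an arbitrary map. We show that a failure to merge usually forces two near-ties at a single vertex, and that noise makes this rare.

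The proof uses several known ideas:

- the Monge inequality for planar distances [10], and the sparsity that follows when its total slack is small [11];
- the relation between that slack and disjoint shortest paths [12];
- isolation arguments [8, 13];
- planar divisions with few holes [14] and hitting sets for long paths [15].

Our first lower bound has a recursive form in the spirit of [16]. The second uses a network close to those of [3] and [17].

## 2 Preliminary

**Terminology.** A *network* is a loopless graph with $n$ vertices and maximum degree at most a constant $\Delta$. Each edge $e$ is one-way or two-way and has a travel time, or weight, $w_e$. Parallel edges are allowed, so the two directions of a road may have different times. Implicit constants may depend on $\Delta$, and $\log$ has base 2.

A network is *$\Phi$-smooth* if the $w_e$ are independent, lie in $[1,\Phi]$, and have densities at most 1. Thus $\Phi\ge2$. For example, take any nominal times in $[1,\Phi-1]$ and add independent uniform noise from $[0,1]$.

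A *route* is a shortest path. Almost surely routes are unique in every subnetwork, and we work on this event. We write $W[x,y]$ for the part of a walk from $x$ to $y$. The *excess* of a walk is its weight minus the distance between its ends. Since weights are at least 1, **a walk of excess less than 1 repeats no vertex**.

**Problem definition.** A dictionary $P$ is a set of paths. The representation cost $rc(t,P)$ is the least number of members of $P$ whose concatenation is exactly $t$. For a multiset $T$ of trajectories, let $h(T,P)$ be the average of $rc(t,P)$. The objective of [1, 2] is

$$\mathrm{OPT}_\lambda(T)=\min_P\ \Big(|P|+\lambda\sum_{t\in T}rc(t,P)\Big).$$

Unused pathlets can be deleted, so restricting $P$ to subpaths of $T$ changes nothing. We ask how large this optimum can be when $T$ consists of routes in a smooth planar network.

## 3 Methodology

### 3.1 Coalescence of Routes

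Fix $0<\varepsilon<1$ and $D\ge1$. Let $\gamma$ and $\gamma'$ be the routes of two vertex pairs $(a,b)$ and $(a',b')$. Call the first pair *tied* to the second if:

1. $\gamma$ and $\gamma'$ are vertex-disjoint, and $w(\gamma')\le D$;
2. there are an $a$–$b$ walk $W$ of excess at most $\varepsilon$ and vertices $x,y$, occurring in this order on both $W$ and $\gamma'$, with $W[x,y]\ne\gamma'[x,y]$.

**Lemma 1.** *In a smooth network with $N$ vertices, two fixed pairs are tied with probability $O(\varepsilon^2N^{2/3}D^{1/3})$.*

We will take $D$ and $1/\varepsilon$ near $\sqrt N$. A single near-tie somewhere along a route need not be rare at this scale. The factor $\varepsilon^2$ is what gives a polynomial saving.

An *annular network* is drawn without crossings in a closed annulus. It has sources on the inner circle and sinks on the outer circle, all of degree one, and meets the circles nowhere else.

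**Lemma 2.** *Let $\Phi\le N^{1/200}$. A $\Phi$-smooth annular network with $O(N)$ vertices and $O(\sqrt N)$ sources and sinks has a dictionary of expected size $O(N^{1-1/200})$ in which every source–sink route has cost at most 2.*

**Lemma 3.** *Let $\Phi\le N^{1/200}$. In a $\Phi$-smooth planar network with at most $N$ vertices, fix any set of $O(\sqrt N)$ terminals. There is a dictionary of expected size $O(N^{1-1/1400})$ in which every route between terminals has cost at most 6.*

Both dictionaries are computable in polynomial time, counting an arithmetic operation on weights as one step. Storing every route whole could take order $N$ pathlets. The proofs are in Appendices A–C.

### 3.2 Hierarchical Dictionary Construction

A hierarchy that stores all routes between region boundaries can afford only a constant ratio between consecutive scales, if each level is to have linear size. Lemma 3 lets this ratio be a power of the scale.

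Put $\eta=1/4200$. Let $K$ and $r_0$ be the constants of Appendix C, and let $N^*=\max\{\Phi^{200},K^{1/\eta},(Kr_0)^2\}$.

> **Algorithm 1: Multi-scale pathlet dictionary**
>
> 1. Set $N_0=n$. While $N_i\ge N^*$, take a *coarse step* $N_{i+1}=N_i^{1-\eta}$. Then, while $N_i\ge Kr_0$, take a *fine step* $N_{i+1}=N_i/K$. Let $N_L$ be the last scale.
> 2. Without reading the weights, build nested partitions of the edges into regions of at most $N_i$ vertices, with boundary sets $\emptyset=X_0\subseteq\dots\subseteq X_L$ (Appendix C).
> 3. For every level-$i$ region that is split, take its vertices in $X_{i+1}$ as terminals. At a coarse step, add the dictionary of Lemma 3. At a fine step, add all routes of the region between terminals.
> 4. Add all routes of each level-$L$ region.

**Probabilistic bound.**

**Theorem 1.** *Let $G$ be a $\Phi$-smooth planar network of bounded degree with $n\ge4$ vertices, and put $\kappa=\log\min(\Phi,n)$.*

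*(a) Algorithm 1 runs in polynomial time and returns $P$ with $\mathbb E|P|=O(n\kappa)$. Almost surely, every route $t$ has*

$$rc(t,P)=O(\log\log n+\kappa).$$

*(b) For every integer $k\ge0$, a dictionary of expected size $O(n^{1+(1-\eta)^k}+n\Phi^{200})$ gives every route cost at most $12k+2$.*

For fixed $\Phi$, the dictionary in (a) has linear expected size and $O(\log\log n)$ levels. The proof is in Appendix C.

### 3.3 Representing Unseen Trajectories

The dictionary depends on the map and its realized travel times, and uses no training set. Theorem 1 therefore covers every new route, even one whose ends are chosen after the weights are seen.

Now add the $O(n)$ single edges to the dictionary. For fixed $\Phi$, a trajectory made of $j$ routes or single edges, such as a trip with intermediate stops, has cost $O(j\log\log n)$.

## 4 Tightness and Comparison

### 4.1 Lower Bounds

**Theorem 2.** *Let $n$ be large, and let $k\ge1$ be an integer with $400\cdot21^k\le\log n$. There are a one-way planar network with $n$ vertices, degree at most 3 and independent uniform $[1,2]$ weights, and a set of origin–destination pairs, whose routes $T$ satisfy the following with probability $1-o(1)$. For every dictionary $P$,*

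$$|P|\le\tfrac14\,n^{1+(20/21)^k/800}\quad\Longrightarrow\quad h(T,P)\ge k/250 .$$

For the largest admissible $k$, we have $20^k\ge(\log n/8400)^{0.98}$. Hence size $n2^{(\log n)^{0.9}}$ still forces average cost $\Omega(\log\log n)$. For smaller $k$, the theorem shows that the exponential decay in Theorem 1(b) has the right form.

**Theorem 3.** *Let $\min(\Phi,n)\ge4$ and $\ell_0=\frac14\sqrt{\min(\Phi,n)}$. There are a $\Phi$-smooth one-way planar network with $n$ vertices and degree at most 4, and a multiset $T$ of paths that are routes for every outcome, with the following property. For every dictionary $P$ representing $T$, the numbers $s=|P|/n$ and $h=h(T,P)$ satisfy*

$$h+32s\ge\log\ell_0,\qquad 1+h\ge(\ell_0/e)^{1/(32s)} .$$

*The same bounds hold with $\ell_0=\sqrt n/4$ for a network with deterministic weights in $[1,2]$.*

The proofs are in Appendices D and E.

### 4.2 The Optimal Objective Value

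| Planar networks of bounded degree | Dictionary size | Worst-case cost | Source |
|---|---|---|---|
| Arbitrary weights | $O(n\log n)$ | $O(\log n)$ | [4] |
| Arbitrary weights in $[1,2]$ | $O(n)$ | $n^{\Omega(1)}$ | Theorem 3 |
| Smooth, fixed $\Phi$ | $O(n)$ expected | $O(\log\log n)$ | Theorem 1 |
| Smooth, fixed $\Phi$ | $n2^{(\log n)^{0.9}}$ | $\Omega(\log\log n)$ | Theorem 2 |

**Corollary 4.** *Fix $\Delta\ge4$ and let $n$ be large. Consider the supremum of $\mathbb E\,\mathrm{OPT}_\lambda(T)$ over $\Phi$-smooth planar networks with $n$ vertices and over multisets of origin–destination pairs, where $T$ consists of their routes.*

*(a) For $\lambda|T|=n$ and every $\Phi\ge2$, it is $\Theta\big(n(\log\log n+\log\min(\Phi,n))\big)$.*

*(b) For fixed $\Phi$ and $\lambda|T|=\sigma n$ with $2\le\sigma\le\sqrt n$, it is $\Theta\big(\sigma n\log\frac{\log n}{\log\sigma}\big)$.*

*Proof.* Part (a) follows from Theorem 1(a) and the larger of the bounds in Theorems 2 and 3.

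For (b), put $R=\log n/\log\sigma\ge2$. The upper bound is Theorem 1(b) with $k=O(\log R)$ chosen so that $(1-\eta)^k\le1/R$. For bounded $R$, the lower bound follows from $rc\ge1$. For large $R$, use Theorem 2 with $k=\lfloor\frac12\log_{21}R\rfloor$. With probability $1-o(1)$, every dictionary has either $h\ge k/250$ or $|P|>\frac14n\sigma^{\sqrt R/800}\ge\sigma nk$. ∎

## 5 Conclusion and Future Work

For shortest paths in planar networks with bounded degree and bounded travel times, independent noise is enough to produce a compact pathlet dictionary. At linear size, the worst-case representation cost is $\Theta(\log\log n)$.

These results are asymptotic, and the constants are far too large to predict the costs measured on real cities. The model also excludes overpasses and correlated congestion. Extending it to those cases, improving the constants, and proving the lower bound on the ordinary square grid are left open.

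## A Proof of Lemma 1

**Step 1: two near-ties at one vertex.** Suppose the pairs are tied. Move $x$ forward to the first point where $W[x,y]$ and $\gamma'[x,y]$ diverge. Then $W$ leaves $x$ by an edge $e$, and $\gamma'$ leaves it by an edge $f\ne e$. Since $x\notin\gamma$, we have $x\ne a$, so $W$ enters $x$ by an edge $g\ne e$.

The walk $W[a,x]\,\gamma'[x,y]\,W[y,b]$ has weight between $w(\gamma)$ and $w(W)$. It is therefore a path, which gives $g\ne f$. It also follows that $w(W[x,y])\le w(\gamma'[x,y])+\varepsilon$.

Let $d'$ denote distance after deleting $x$, and let $v_e,v_f,v_g$ be the other ends of the three edges. Since $\gamma$ avoids $x$ and $W$ visits it once,

$$0\le d'(a,v_g)+w_g+w_e+d'(v_e,b)-d'(a,b)\le\varepsilon .\tag{1}$$

The distance from $x$ to $b'$ is $w_f+d'(v_f,b')$. The walk $W[x,y]\,\gamma'[y,b']$ exceeds it by at most $\varepsilon$ and never returns to $x$. Hence

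$$0\le w_e+d'(v_e,b')-w_f-d'(v_f,b')\le\varepsilon .\tag{2}$$

**Step 2: probability for fixed $x,e,f,g$.** Let $\mathcal E_x$ be the event that some shortest $a'$–$b'$ path contains $x$ and has weight at most $D$. Condition on all weights except $w_e,w_f,w_g$, and let $\pi$ be the conditional probability of $\mathcal E_x$.

Lowering these three weights preserves $\mathcal E_x$, because paths avoiding $x$ are unaffected. So on $\mathcal E_x$ their distribution functions satisfy

$$F_e(w_e)F_f(w_f)F_g(w_g)\le\pi .$$

One of the three factors is then at most $\pi^{1/3}$. For each factor, this has probability $\pi^{1/3}$.

The values of $d'$ are fixed by the conditioning. Given any one of the three weights, (1) and (2) confine the other two, one after the other, to intervals of length $\varepsilon$. Thus $\mathcal E_x$, (1) and (2) hold together with conditional probability at most $3\pi^{1/3}\varepsilon^2$. By concavity, the unconditional probability is at most $3\varepsilon^2\Pr[\mathcal E_x]^{1/3}$.

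**Step 3: summation.** A route of weight at most $D$ has at most $D+1$ vertices, so $\sum_x\Pr[\mathcal E_x]\le D+1$. Summing over $x,e,f,g$ and using concavity again gives the bound $3\Delta^3\varepsilon^2N^{2/3}(D+1)^{1/3}$. ∎

## B Proof of Lemma 2

Let there be $p$ sources and $q$ sinks. Put

$$r=\sqrt N,\qquad u=\lceil N^{1/200}\rceil,\qquad D=ru^3,\qquad\varepsilon=u^{10}/r .$$

We aim for expected size $O(N/u)$. We may assume that $N$ is large, that $p,q\ge u^2$, and that some source–sink route exists. Otherwise we store every route.

**Step 1: long routes.** A route of weight above $D$ has more than $ru^2$ vertices. Greedy selection gives $O(N\log N/(ru^2))$ vertices that meet all such routes. Cut each long route at one of them. By uniqueness, each selected vertex accounts for at most $p+q$ pathlets, so the total is $O(N/u)$.

**Step 2: unrolling the annulus.** Pass to the universal cover, a horizontal strip. Its sources $a_i$ and sinks $b_j$ are indexed by $\mathbb Z$ from left to right. The deck translation $\tau$ adds $(p,q)$ to $(i,j)$.

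To make distances finite, also allow wrong-way moves, and moves along the boundary between consecutive sources or consecutive sinks. Charge each such move more than the total weight of the annular network plus 1. Call a walk *legal* if it uses no such move.

A legal walk projects to a walk of the same weight. Distinct legal walks with the same start have distinct projections. A *lift* will mean a lift of a source–sink route. It is the unique shortest walk between its ends. We order lifts by comparing their indices $(i,j)$ coordinatewise.

Let $d(i,j)$ be the distance from $a_i$ to $b_j$. For $i\le i'$ and $j\le j'$, planarity gives:

**(Crossing)** Every $a_i$–$b_{j'}$ walk meets every $a_{i'}$–$b_j$ walk.

Exchanging tails at a common vertex gives the Monge inequality

$$\mu([i,i']\times[j,j']):=d(i,j')+d(i',j)-d(i,j)-d(i',j')\ge0 .$$

The value of $\mu$ on a rectangle is the sum of its values on the unit cells of that rectangle.

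Lift each route of weight at most $D$ so that $0\le i<p$, and let $S$ be the resulting set of indices. We claim that $S$ lies in a rectangle with sides $O(r)$. Define

$$F(i,j)=d(i,j+q)-d(i,j)=d(i-p,j)-d(i,j).$$

By the Monge inequality, $F$ is nonincreasing in $i$ and nondecreasing in $j$. For $(i,j)\in S$, uniqueness of the route gives $F(i,j)>0>F(i,j-q)$. If also $(i',j')\in S$ with $j'\ge j+2q$, then

$$0>F(i',j'-q)=F(i'-p,j'-2q)\ge F(i,j)>0 .$$

This contradiction proves the claim.

**Step 3: two consequences of planarity.** Every lift separates the strip into a left side and a right side.

**(Excursion)** *Let $\beta$ be a lift with indices $(i',j')$, and let $i\le i'$ and $j\le j'$. Let $W$ be a legal $a_i$–$b_j$ walk of excess less than 1 that contains a vertex $z$ strictly right of $\beta$. Then there are $x,y$, in this order on both $W$ and $\beta$, with $z\in W[x,y]$. The mirror statement also holds.*

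Indeed, $W$ is a path and meets $\beta$ both before and after $z$. Let $x$ be the last meeting before $z$ and $y$ the first after $z$. Let $x_0$ and $y_0$ be the first and last meetings overall. Write $<$ for the order along $\beta$.

If $y_0<x_0$, then $W[a_i,x_0]\,\beta[x_0,b_{j'}]$ and $\beta[a_{i'},y_0]\,W[y_0,b_j]$ are disjoint, contrary to (Crossing). So $x_0<y_0$. Now suppose that $y<x$.

- If $x\le y_0$, replace $W[y,y_0]$ by $\beta[y,y_0]$. The new walk visits $x$ twice.
- If $y_0<x$, replace $W[x_0,x]$ by $\beta[x_0,x]$. The new walk visits $y_0$ twice.

Neither replacement increases the weight, so each contradicts the bound on the excess. Hence $x<y$.

**(Sandwich)** *If lifts $\gamma\le\beta\le\gamma'$ satisfy $z\in\gamma\cap\gamma'$, then $z\in\beta$.*

If $z$ were strictly right of $\beta$, then (Excursion) with $W=\gamma$ would give two distinct shortest $x$–$y$ paths. If $z$ were strictly left, use $\gamma'$ instead.

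**Step 4: the dictionary.** Partition $\mathbb Z^2$ by three nested square grids: *tiles* of side $u$, *blocks* of side $u^2$, and *zones* of side $u^2\lceil r/u^3\rceil=\Theta(r/u)$. A square is *occupied* if it meets $S$.

If all lifts from $S$ in an occupied tile share a vertex, cut their routes there. This takes at most $2u$ pathlets per tile and $O(N/u)$ in total. Otherwise the tile *fails*, and we store its routes whole. It remains to count the index pairs in failed tiles.

**Step 5: blocks with large $\mu$.** There are $O(u^2)$ occupied zones, on $O(u)$ antidiagonals of the zone grid. The first and last occupied zones of these antidiagonals contain $O(u\cdot r^2/u^2)=O(N/u)$ index pairs.

Every other occupied zone lies in a rectangle $[i,i']\times[j,j']$ with $(i,j'),(i',j)\in S$. It therefore has $\mu\le2D$ and contains at most $2D/\varepsilon$ blocks with $\mu>\varepsilon$. All such blocks together contain

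$$O(u^2\cdot(D/\varepsilon)\cdot u^4)=O(N/u)$$

index pairs. From now on, consider only blocks with $\mu\le\varepsilon$.

**Step 6: blocks with five disjoint lifts.** Suppose such a block contains pairwise disjoint lifts $\gamma_0\le\dots\le\gamma_4$ from $S$, with indices $(i_k,j_k)$.

First, $\gamma_1,\dots,\gamma_4$ have disjoint projections. Since $p,q\ge u^2$, we have $\tau^{-m}\gamma_k\le\gamma_0\le\gamma_l$ for $m\ge1$ and $1\le k,l\le4$. By (Sandwich), a vertex common to $\tau^{-m}\gamma_k$ and $\gamma_l$ would lie on $\gamma_0$, which is impossible.

Next, shortest walks from $a_{i_1}$ to $b_{j_4}$ and from $a_{i_4}$ to $b_{j_1}$ meet at some vertex $z$. Exchanging tails gives walks $W_1,W_4$ through $z$ with the same ends as $\gamma_1,\gamma_4$. Their excesses sum to $\mu([i_1,i_4]\times[j_1,j_4])\le\varepsilon$, so both are legal.

As $\gamma_2$ and $\gamma_3$ are disjoint, $z$ is strictly right of $\gamma_2$ or strictly left of $\gamma_3$. In the first case, apply (Excursion) to $W_1$ and $\gamma_2$, and project. The endpoint pair of $\gamma_1$ is then tied to that of $\gamma_2$. In the second case, the same holds for $\gamma_4$ and $\gamma_3$.

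There are $O(Nu^4)$ choices of two source–sink pairs whose sources and whose sinks are within cyclic distance $u^2$. This list does not depend on the weights. Each choice accounts for at most one block, namely the one containing the lift of its first route. By Lemma 1, the expected number of index pairs in these blocks is

$$O\big(Nu^4\cdot\varepsilon^2N^{2/3}D^{1/3}\cdot u^4\big)=O(N^{5/6}u^{29})=O(N/u).$$

**Step 7: the remaining blocks.** Fix a diagonal of tiles in a remaining block. Choose one lift from each occupied tile on it, obtaining $\beta_1\le\beta_2\le\cdots$. If the $k$-th occupied tile fails and is neither first nor last, then $\beta_{k-1}$ and $\beta_{k+1}$ are disjoint, by (Sandwich).

Seven such failures would include four indices $k_1<\dots<k_4$ of equal parity. Consider

$$\beta_{k_1-1},\ \beta_{k_1+1},\ \beta_{k_2+1},\ \beta_{k_3+1},\ \beta_{k_4+1}.$$

Weakly between any two of these lies a disjoint pair $\beta_{k_l-1},\beta_{k_l+1}$. By (Sandwich) the five lifts are pairwise disjoint, so the block was counted in Step 6.

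Thus each of the fewer than $2u$ diagonals has at most eight failed tiles. This gives $O(u^3)$ index pairs in each of $O(N/u^4)$ blocks, again $O(N/u)$ in total.

The construction consists of Steps 1, 2 and 4, and takes polynomial time. ∎

## C Proofs of Lemma 3 and Theorem 1

### C.1 Divisions

We use the following theorem of Klein, Mozes and Sommer [14]. There is a constant $r_0\ge3$ such that, for $r_0\le r\le M$, the edges of a biconnected triangulated plane graph with $M$ vertices can be covered in linear time by $O(M/r)$ connected subgraphs of at most $r$ vertices. Each subgraph has $O(1)$ *holes*, meaning faces that are not faces of the whole graph. Its holes contain $O(\sqrt r)$ vertices in total, including every vertex that it shares with another subgraph.

**Lemma 4.** *Let $H$ be planar, let $Z\subseteq V(H)$, and let $g\ge1$ and $M\ge|V(H)|+g|Z|$ be integers. For $r_0\le r\le M$, one can find $X\subseteq V(H)$ and partition the edges into $O(M/r)$ regions so that:*

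1. *every vertex in two regions belongs to $X$;*
2. *each region has at most $r$ vertices, of which $O(\sqrt r)$ are in $X$ and at most $r/g$ are in $Z\setminus X$;*
3. *some planar supergraph of $H$ contains a forest $F$ with $O(M/\sqrt r)$ vertices, $O(M/r)$ trees, and $V(F)\cap V(H)=X$.*

*Proof.* Merge parallel edges temporarily. Attach $g$ leaves to each vertex of $Z$, pad to $M$ vertices, triangulate, and apply the cited theorem. Assign each edge of $H$ to one subgraph containing it. Let $F$ be a spanning forest of the union of all hole boundaries, and let $X=V(F)\cap V(H)$.

Each hole boundary is connected, which bounds the number of trees. A vertex of $Z\setminus X$ belongs to a single subgraph, which must contain its $g$ leaves. The other statements are immediate. ∎

### C.2 Proof of Lemma 3

Let $H$ be the network and $Z$ the set of terminals. We may assume that $N$ is large. Put $b=N^{1/700}$, and apply Lemma 4 with $r=N/b$, $g=\lceil\sqrt N\rceil$ and $M=\Theta(N)$.

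**Step 1: reaching $X$.** For each terminal outside $X$, store the routes of $H$ in both directions between it and every vertex of $X\cup Z$ in its region. This takes $O(N/\sqrt b)$ pathlets.

A route between terminals that avoids $X$ is now stored. For any other route between terminals, the part before its first vertex in $X$ and the part after its last vertex in $X$ are stored or empty. It remains to represent routes between vertices of $X$ with four pathlets.

**Step 2: clusters.** Draw $H\cup F$ in the plane. Around each vertex, the edges of $F$ outside $H$ form at most $\Delta$ consecutive runs. Replace each run by a path of new vertices hanging from that vertex, with one edge of the run attached to each new vertex. This preserves planarity and $H$. It gives $F$ bounded degree, $O(\sqrt{Nb})$ vertices and $O(b)$ trees.

Root the trees and repeatedly remove a minimal rooted subtree with at least $\sqrt N/b$ vertices. Together with the remainders, this partitions $F$ into $O(b^{3/2})$ connected *clusters* of $O(\sqrt N/b)$ vertices. Store all routes of $H$ whose ends lie in one cluster. This takes $O(N/\sqrt b)$ pathlets.

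**Step 3: pairs of clusters.** For an ordered pair of distinct clusters $I,J$, contract each to a point and delete loops. Remove small discs around the two points on the sphere, and keep only the edges of $H$. We obtain an annular network with one source for each edge having exactly one end in $I$, and one sink for each such edge at $J$.

Apply Lemma 2 to all $O(b^3)$ of these networks. The expected total size is $O(b^3N^{1-1/200})=O(N/\sqrt b)$.

Take a route from $I$ to $J$. Cut it at its last vertex in $I$, and at the first later vertex in $J$. The two outer parts were stored in Step 2. The middle part is a source–sink route of the annular network, so it needs at most two pathlets. Since $\sqrt b=N^{1/1400}$, the lemma follows. ∎

### C.3 Proof of Theorem 1

**Step 1: the partitions.** We maintain three properties. Each level-$i$ region has at most $N_i$ vertices. It has $O(\sqrt{N_i})$ vertices in $X_i$. Every vertex shared by two level-$i$ regions is in $X_i$. At level 0 there is one region.

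Given a level-$i$ region $R$, put

$$r=N_{i+1},\qquad g=\lceil\sqrt r\rceil,\qquad Z=X_i\cap V(R),\qquad M_R=|V(R)|+g|Z|.$$

If $M_R\le r$, keep $R$. Otherwise split it by Lemma 4. Let $X_{i+1}$ be the union of $X_i$ and the new sets $X$. The three properties are preserved, with constants independent of $i$.

Let $B_i=\sum_R|X_i\cap V(R)|$. Since $\sum_R|V(R)|\le n+B_i$, we have $\sum_RM_R\le n+(1+g)B_i$. Therefore, for an absolute constant $c\ge1$,

$$B_{i+1}\le B_i+O\Big(\sum_RM_R/\sqrt r\Big)\le c\big(B_i+n/\sqrt{N_{i+1}}\big).$$

Set $K=4c^2$. Every step has $r_0\le N_{i+1}\le N_i/K$, so induction gives $B_i\le2cn/\sqrt{N_i}$. Consequently $\sum_RM_R=O(n)$, and each $M_R=O(N_i)$. Thus $O(n/N_{i+1})$ regions are split at level $i$, and a split region has $O(M_R/\sqrt{N_{i+1}})$ terminals.

**Step 2: dictionary size.** A fine step stores $O(\sum_RM_R^2/N_{i+1})=O(n)$ routes. There are $O(\kappa)$ fine steps. The last level stores $O(nN_L)$ routes.

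At a coarse step, the regions and terminals do not depend on the weights. Lemma 3 applies with $N=N_i^2/N_{i+1}=N_i^{1+\eta}\ge\Phi^{200}$. Since $1/1400=3\eta$, the step contributes

$$O\big(nN_i^{-(1-\eta)}N_i^{(1+\eta)(1-3\eta)}\big)=O(nN_i^{-\eta})$$

pathlets in expectation. The scales decrease at least geometrically, so these terms sum to $O(n)$. There are $O(\log\log n)$ coarse steps.

**Step 3: representation cost.** Put $X_{L+1}=V(G)$. Let $\gamma$ be a route, and let $j\ge1$ be the least index such that $\gamma$ meets $X_j$. For $i\ge j$, let $x_i$ and $y_i$ be its first and last vertices in $X_i$. Split $\gamma$ into:

- the piece $\gamma[x_j,y_j]$, of level $j-1$;
- the pieces $\gamma[x_{i+1},x_i]$ and $\gamma[y_i,y_{i+1}]$, of level $i$, for $j\le i\le L$.

A nonempty piece of level $i$ has no inner vertex in $X_i$, so it is a route of one level-$i$ region. Both its ends are in $X_{i+1}$, and at least one is outside $X_i$. If $i<L$, that region was therefore split, and the ends are among its terminals.

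Each level has at most two pieces. A piece costs at most 6 at a coarse step and 1 otherwise. This proves (a).

For (b), take no fine steps, and stop after $k$ coarse steps or as soon as $N_i<N^*$. Then $N_L\le\max\{n^{(1-\eta)^k},N^*\}$, and the same counts apply. ∎

## D Proof of Theorem 2

Put $\alpha=\lfloor\log n/(400\cdot21^k)\rfloor\ge1$. For $0\le i\le k$, define

$$m_i=2^{\alpha\,20^{k-i}21^i},\qquad\Lambda_i=m_i^{280},\qquad M_i=m_i^{400}.$$

Then $m_{i+1}=m_i^{21/20}$, $M_k\le n$, and $m_0\ge n^{(20/21)^k/800}$. Also $\log m_0\ge(\log n/800)^{0.98}$, so $m_0$ is large and exceeds $\log n$.

**Step 1: modules.** A level-$i$ *module* is an acyclic one-way network drawn in a rectangle. It has a set of origins and $m_i$ exits, ordered along its right side. Every origin reaches every exit. Its *spread* is the largest difference between the distances from one origin to two exits. We will keep the spread at most $\Lambda_i$.

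A level-0 module is a complete binary out-tree whose root is the origin and whose $m_0$ leaves are the exits. Its spread is at most $\log m_0$.

To build level $i+1$, write $m=m_i$, $\Lambda=\Lambda_i$, $q=m^{10}$ and $\theta=1/(4m)$. For every $c=(c_1,c_2)\in\{0,\dots,q-1\}^2$, draw a level-$i$ module inside the box $c+[0,\theta]\times[0,\frac14]$. The origins of these copies are the new origins. For $y\in\{1,\dots,m\}$, join exit $y$ to the point $c+(\theta,\theta y)$ by an edge of nominal length $\theta y^2$.

From that point draw a polygonal *wire* $(c,y)$. It goes straight to $c+(1,y+\frac13)$, continues with slope $y$ until its first coordinate is $q$, and then goes straight to $Q_y=(3mq,3mqy)$. Its slopes are

$$y+\frac1{3(1-\theta)},\qquad y,\qquad y+\frac{yc_1-c_2-1/3}{3mq-q},$$

all within $\frac12$ of $y$. While it passes a later column of boxes, its second coordinate lies in $\mathbb Z+[\frac13,\frac7{12}]$. So no wire enters a box.

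Superimpose the wires, merge overlaps, and put vertices at all bends, ends and crossings. Direct every edge from left to right. Define

$$\psi_z(x,v)=2zv-z^2x\qquad(z=1,\dots,m).$$

The nominal length of an edge is the largest increase of any $\psi_z$ along it. On an edge of width $\omega$ and slope $\sigma$, the increase of $\psi_z$ is $\omega(\sigma^2-(\sigma-z)^2)$. On wire $(c,y)$, the maximum is therefore nonnegative and is attained at $z=y$.

From $Q_z$, add an edge of nominal length $3mq(m^2-z^2)$ to the root of a binary out-tree with $m_{i+1}/m$ leaves and zero nominal lengths. These leaves are the new exits.

Consider a path from exit $y$ of copy $c$ to a new exit below $Q_z$. Summing the increases of $\psi_z$ shows that its nominal length is at least

$$3m^3q-\psi_z(c)+\theta(y-z)^2 .\tag{3}$$

Equality holds when $y=z$ and the path follows wire $(c,z)$.

**Step 2: realizing the lengths.** At each new vertex, the incoming edges are consecutive in the drawing. Replace the vertex by a directed path of zero nominal length, attaching the incoming edges first and the outgoing edges afterwards, one per vertex. This preserves planarity and (3), and makes the degree at most 3. There are $O((q^2m)^2)=O(m^{42})$ new edges.

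Multiply their nominal lengths by $16m\Lambda$. Each scaled length $A$ is $O(m^4q\Lambda)=O(m^{294})$. Replace the edge by a directed path of $\lfloor2A/3\rfloor+1\le m^{300}$ edges with uniform $[1,2]$ weights. Its expected weight is within $3/2$ of $A$. By Hoeffding's inequality, its weight deviates from the mean by more than $m^{200}$ with probability at most $2\exp(-2m^{100})$.

If $n_i$ counts the vertices of a level-$i$ module, then $n_0\le2m_0$ and $n_{i+1}\le q^2n_i+m^{343}$. Since $M_{i+1}=q^2M_i=m^{420}$, we get $n_{i+1}/M_{i+1}\le n_i/M_i+m_i^{-77}$. Hence $n_k\le M_k$.

The final network consists of $\lfloor n/M_k\rfloor$ level-$k$ modules, padded with isolated vertices. With probability at least $1-2n\exp(-2m_0^{100})=1-o(1)$, none of the above deviations occurs. Assume this from now on. Every path in the new part of a level-$(i+1)$ module then has weight within $O(m^{242})\le\Lambda$ of its scaled nominal length.

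**Step 3: the routes.** Suppose that level-$i$ modules have spread at most $\Lambda$. Consider an origin in copy $c$ and a new exit below $Q_z$.

By (3), leaving the copy through an exit $y\ne z$ adds at least $16m\Lambda\theta=4\Lambda$ to the scaled nominal length. It can save at most $\Lambda$ inside the copy and $2\Lambda$ through the errors. So the route uses exit $z$.

Since $|\psi_z(c)|\le2m^2q$, the new spread is at most

$$3\Lambda+64m^3q\Lambda\le m^{14}\Lambda=\Lambda_{i+1}.$$

This completes the induction on the spread.

**Step 4: counting.** Let $T$ contain the routes from every origin to every exit of its level-$k$ module. Choose one uniformly. Its level-$i$ module is uniform among at least $n/(2M_i)$ modules. By Step 3, the index of its level-$j$ exit is uniform in $\{1,\dots,m_j\}$ and independent of its origin.

Take $j=i+125\le k$, and call the part of the route between its level-$i$ and level-$j$ exits a *stage*. Since $(21/20)^{125}>401$, we have $m_j\ge M_im_0$. Any path contains at most one exit of each level. So a fixed pathlet contains the stage with probability at most

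$$\frac{2M_i}{n}\cdot\frac1{m_j}\le\frac2{nm_0}.$$

If $|P|\le nm_0/4$, then with probability at least $\frac12$ no pathlet contains the stage. In that case every representation has a cut in its interior. The stages for $i=0,125,250,\dots$ have disjoint interiors. Hence

$$h(T,P)\ge1+\tfrac12\lfloor k/125\rfloor\ge k/250 .\qquad∎$$

## E Proof of Theorem 3

**Step 1: the network.** Let $\ell$ be the largest power of two with $4\ell^2\le\min(\Phi,n)$, so that $\ell\ge\ell_0$. Let $\pi$ be the bit-reversal permutation of $\{0,\dots,2\ell-1\}$.

Take vertices $(x,v)\in\{0,\dots,2\ell-1\}^2$. Add *flat* edges $(x,v)\to(x+1,v)$ of nominal weight 1, and *rising* edges $(x,v)\to(x+1,v+1)$ of nominal weight $1+2\ell\pi(x)$. Add independent uniform $[0,1]$ noise. All weights are at most $4\ell^2\le\Phi$. Use $\lfloor n/(4\ell^2)\rfloor$ copies, padded with isolated vertices.

A member of $T$ is specified by a start $(x,v)$ with $x,v<\ell$ in any copy, and a threshold $\vartheta\in\{0,\dots,2\ell-1\}$. It takes $\ell$ steps, rising from a column $x'$ exactly when $\pi(x')\le\vartheta$. There are at least $n/8$ starts.

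Any other path with the same ends has the same number of rising edges, so its nominal weight is larger by at least $2\ell$. Noise adds at most $\ell$ to a path. Thus every member of $T$ is a route for every outcome.

The same paths are unique routes under the deterministic weights $1$ and $1+\pi(x)/(2\ell)$. In that version we only need $4\ell^2\le n$.

**Step 2: frequency of a pathlet.** Fix a pathlet with $g$ edges, where $2^j\le g<2^{j+1}$. Its columns cover all residues modulo $2^j$. Their images under $\pi$ therefore meet each of the $2^j$ consecutive intervals of length $2\ell/2^j$. The thresholds consistent with the pathlet lie in one gap determined by these images. They form a fraction at most $2/2^j\le4/g$ of all thresholds.

Given the threshold, requiring the pathlet to begin at the $a$-th edge of the trajectory determines the start. For a uniform member of $T$, this event has probability at most $32/(ng)$.

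**Step 3: a logarithmic potential.** Give a piece with $g$ edges, beginning at the $a$-th edge, the value $\ln(1+g/a)$. In any representation these values telescope to $\ln(\ell+1)$. For every $\rho>0$, averaging over $T$ gives

$$\ln\ell\le\rho h+\sum_{p\in P}\frac{32}{n|p|}\sum_{a\ge1}\Big(\ln\big(1+\tfrac{|p|}a\big)-\rho\Big)_+ ,$$

where $|p|$ is the number of edges of $p$. The summand decreases in $a$, so the inner sum is at most

$$|p|\int_0^\infty\big(\ln(1+1/y)-\rho\big)_+\,dy=|p|\int_\rho^\infty\frac{dz}{e^z-1}=|p|\ln\frac1{1-e^{-\rho}} .$$

Therefore

$$\ln\ell\le\rho h+32s\ln\frac1{1-e^{-\rho}} .$$

Taking $\rho=\ln2$ gives the first inequality of the theorem. Taking $\rho=1/h$ and using $1/(1-e^{-\rho})\le1+1/\rho$ gives the second. ∎
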